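# Sharp Convergence Rates for Coordinate-First Relaxation in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation method of Tseng and Bertsekas, run with tolerance ε, makes O(1/ε) dual descent steps. We show that no rule for choosing rows and pivots improves this bound. We consider implementations that try the coordinate direction first, pivot only on ε-balanced columns, use exact line searches, and afterwards change only the primal variables that must change. For these we give one linear program, with 6 constraints and 13 variables, on which all runs from the zero price vector follow the same price path and need Ω(1/ε) steps. Under any fixed tolerance, the dual error after k steps is Ω(1/k). Under any nonincreasing schedule of tolerances at most 1, it falls at most geometrically. Both rates are attainable. For programs with two constraints, O(log(1/ε)) steps suffice if each line search returns its first minimizer.

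**Key words.** Relaxation method, ε-complementary slackness, elementary vectors, lower bounds.

## 1. Introduction

Let E be an n × m matrix with columns $E_j$, and suppose that the problem

$$\text{minimize } a^Tx\quad\text{subject to}\quad Ex=0,\quad l\le x\le c \tag{LP}$$

is feasible. Its dual is to minimize, over all *price vectors* p, the convex piecewise linear function

$$q(p)=\max_{l\le x\le c}\,(E^Tp-a)^Tx .$$

We write $q^*$ for the minimum and call $q(p)-q^*$ the *dual error*.

Fix a tolerance ε ≥ 0. Column j is *ε-inactive* if $E_j^Tp-a_j<-\varepsilon$, *ε-active* if $E_j^Tp-a_j>\varepsilon$, and *ε-balanced* otherwise. The prefix is dropped when ε = 0. A vector x within the bounds satisfies *ε-complementary slackness* (ε-CS) with p if $x_j=l_j$ on the ε-inactive columns and $x_j=c_j$ on the ε-active ones. The entries of $d=Ex$ are the *deficits*.

The relaxation method [1] maintains ε-CS and stops when d = 0. Each iteration selects a row with nonzero deficit, called the *lever*. It then pivots by the Painted Index algorithm of Rockafellar [3] until it can either reduce the deficits or reduce q by an exact line search. Directions that change a single price are tried first, and [1] attributes much of the practical speed of the method to them.

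The analysis in [1] gives O(1/ε) dual steps and a final error of O(ε). A budget of k steps therefore secures an error of O(1/k). There are two reasons to suspect that this is pessimistic. The line search is exact, so ε appears in no stepsize. Also, the levers and pivots may be chosen freely, and a good rule might avoid short steps.

We show that it is not pessimistic. For the coordinate-first runs defined in Section 2, one program and one starting point give all of the following (Proposition 5).

- With a fixed ε > 0, no run stops in fewer than 70/ε − 100 dual steps. With ε = 0, no run stops, and the dual error stays bounded away from zero.
- With any fixed ε, the dual error after k dual steps is Ω(1/k).
- With any nonincreasing schedule of tolerances in [0,1], even an adaptive one, the dual error is $\Omega(0.9^{k/5})$.

In the example, five prices overtake one another in turn, with steps that shrink geometrically. When the steps reach order ε, one column becomes ε-balanced and halts the shrinking. A fixed distance then remains to be covered with steps of that size. The program is arranged so that no choice of lever or pivot leads off this path.

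The closest earlier result is an example in Tseng's thesis [2], which we know only through its citation in [1]. It shows that for ε = 0 the dual cost can converge to a nonoptimal value. The tolerance was introduced to prevent this, and plays the same role for monotropic programs in [4]. We know of no earlier lower bound in terms of ε for this method. Price wars of length 1/ε are familiar from the auction algorithm [5], but there ε is added to every price increment. The remedy of ε-scaling comes from that literature [5], [6].

Failures of pure coordinate descent are studied in [7], [8], and linear rates for dual ascent with suitable strictly convex costs are proved in [9]. A lower bound valid for all pivot rules is given in [10] for the active-set method, using nonlinear objectives and growing dimension. We use the standard device of building a convex function from subgradients prescribed along a path (see [11]).

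Section 2 defines the runs and recalls the upper bounds. Section 3 presents the program, Section 4 shows that every run follows one path, and Section 5 derives the rates. Section 6 treats programs with two or three constraints.

## 2. Coordinate-First Runs and Elementary Vectors

Let $e_i$ be the ith unit vector and B the current set of ε-balanced columns. The descent test of [1] for a direction u is $C^\varepsilon(p,u)<0$, where

$$C^\varepsilon(p,u)=\max\{\,u^TEx : x\text{ satisfies ε-CS with }p\,\}.$$

For ε = 0 this is the directional derivative of q. We call u ≠ 0 *B-elementary* if $(u,E_B^Tu)$ has minimal support among the nonzero vectors of this form. Equivalently, every vector of this form with support inside that of $(u,E_B^Tu)$ is a multiple of it. Coordinate directions are B-elementary.

A *coordinate-first run* starts from a price vector $p^0$, with $x_j=c_j$ on the active columns and $x_j=l_j$ on all others. It repeats the following iteration.

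**Step 1.** If d = 0, stop. Otherwise choose any lever i with $d_i\ne0$.

**Step 2.** If $u=-\operatorname{sign}(d_i)e_i$ passes the descent test, go to Step 4 with this u. Otherwise, either go to Step 3, or go to Step 4 with any B-elementary u that passes the test and has $u_id_i<0$.

**Step 3 (primal rectification).** Replace x by any vector satisfying ε-CS with p such that each new deficit lies between zero and its old value. End the iteration.

**Step 4 (dual descent).** Replace p by a minimizer of q on $\{p+\lambda u:\lambda\ge0\}$. Move the variables that now violate ε-CS to their required bounds, and leave the others alone.

We also allow runs with *nonincreasing tolerances*. These may lower ε between iterations, or instead of stopping, and then repair x as in Step 4.

All choices may depend on the history, on chance, or on knowledge of the solution. Appendix A checks that the definition covers the method of [1] with initial tableau E, under any lever rule and any priorities. It also covers warm starts from tableaus of $[-I\ \ E_B]$, provided the coordinate direction is tested first.

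The upper bounds are contained in Propositions 4 and 6 of [1] and their proofs.

**Proposition 1** ([1]). There is κ > 0, depending only on E, l and c, such that every dual step with tolerance ε lowers q by at least κε. If ε-CS holds and d = 0, then $q(p)-q^*\le\varepsilon W$, where $W=\sum_j(c_j-l_j)$.

With initial tableau E and the priorities of [1, Proposition 3], the method stops for every ε > 0 [1, Proposition 5]. Taking $\varepsilon=(q(p^0)-q^*)/(\kappa k)$ then gives error O(1/k) within k dual steps. If instead ε is halved whenever d = 0, each phase after the first has at most 2W/κ dual steps, and the error falls geometrically.

We need one fact about elementary vectors. The *graph of* $E_B$ joins row i to column j ∈ B whenever the corresponding entry of E is nonzero.

**Proposition 2.** Suppose that the graph of $E_B$ is a forest, and let u be B-elementary with support S. Let T be the set of j ∈ B that have a neighbour in S and satisfy $E_j^Tu=0$. Then S ∪ T induces a tree, and each j ∈ T has exactly two neighbours in S.

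**Proof:** If the induced graph were disconnected, restricting u to one component would give a smaller support. So it is a tree, with |S| + |T| − 1 edges. Each j ∈ T has at least two neighbours in S, since $E_j^Tu=0$. Hence |T| ≤ |S| − 1, with equality only if each has exactly two. On the other hand, the vectors supported on S and orthogonal to the columns in T form a line. Thus |T| ≥ |S| − 1. Q.E.D.

## 3. The Linear Program and Its Price Path

Let n = 6, $\gamma=10^4$ and $b=(2050,2050,2050,2050,2050,-250)$. Define five columns and five sign vectors:

$$\begin{aligned}
g_1&=(1,1,0,-2,0,0), &\xi^1&=(-1,1,1,0,0),\\
g_2&=(-181,180,4,0,0,-3), &\xi^2&=(0,-1,1,1,1),\\
g_3&=(0,-62,61,2,0,-1), &\xi^3&=(1,0,-1,-1,1),\\
g_4&=(2,-3,0,1,0,0), &\xi^4&=(1,1,0,-1,-1),\\
g_5&=(1,0,-2,0,1,0), &\xi^5&=(-1,1,1,0,-1).
\end{aligned}$$

We write $g_{ij}$ for the entry of $g_j$ in row i. Put

$$f_r=b-\gamma e_r-\sum_{j=1}^5\xi^r_jg_j,\qquad r=1,\dots,5. \tag{1}$$

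The program **(P)** is the instance of (LP) with the following 13 columns.

| Column | Variable | Bounds | Cost |
|---|---|---|---|
| $-b$ | $x_0$ | [1, 1] | 1 |
| $g_1,\dots,g_5$ | $x_1,\dots,x_5$ | [−1, 1] | 0 |
| $f_1,\dots,f_5$ | $y_1,\dots,y_5$ | [0, 1] | 0 |
| $\sigma=(e_5-e_6)/100$ | $x_\sigma$ | [0, 400γ] | 0 |
| $\tau=e_1/200$ | $x_\tau$ | [0, 400γ] | 1 |

The columns $g_j$ end the line searches, and the columns $f_r$ set the deficits. The column σ halts the shrinking of the steps, and τ ends the run.

The starting price is $p^0=(0,1,2,3,4,60)$. Replacing a by $a-E^Tp^0$ translates the dual problem and moves the start to zero, so all our results hold for that start too.

The choice $(x_1,\dots,x_5)=\xi^1$, $y=(1,0,0,0,0)$, $x_\sigma=0$, $x_\tau=200\gamma$ is feasible. The entries of b sum to γ, and those of each $g_j$, each $f_r$ and σ sum to zero. Adding the constraints therefore gives $x_\tau=200\gamma$ at every feasible point. By duality,

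$$q^*=-200\gamma-1. \tag{2}$$

Call a triple (z, h, D) *admissible* if

$$z\ge0,\qquad h>0,\qquad 51h\le D\le57h,\qquad z+4h+D<200. \tag{3}$$

Put $\eta=(D+3h)/60$, so that $0.9h\le\eta\le h$ and $4h+D=h+60\eta$. With **1** the vector of ones, the *round* of the triple consists of the points

$$\begin{aligned}
P_1&=z\mathbf 1+(0,\ h,\ 2h,\ 3h,\ 4h,\ 4h+D),\\
P_2&=z\mathbf 1+(5h,\ h,\ 2h,\ 3h,\ 4h,\ 4h+D),\\
P_3&=z\mathbf 1+(5h,\ 5h+\eta,\ 2h,\ 3h,\ 4h,\ 4h+D),\\
P_4&=z\mathbf 1+(5h,\ 5h+\eta,\ 5h+2\eta,\ 3h,\ 4h,\ 4h+D),\\
P_5&=z\mathbf 1+(5h,\ 5h+\eta,\ 5h+2\eta,\ 5h+3\eta,\ 4h,\ 4h+D).
\end{aligned}$$

At $P_s$ the smallest price is $p_s$, the largest is $p_6$, and $p_6-p_5=D$. For s ≤ 4, the point $P_{s+1}$ is obtained by raising $p_s$. The start $p^0$ is the point $P_1$ of the triple (0, 1, 56).

Let $G_s=\{j:\xi^s_j=0\}$. Thus $G_1=\{4,5\}$, and $G_s=\{s-1\}$ for s ≥ 2.

**Proposition 3.** Let (z, h, D) be admissible, let $0\le\varepsilon\le\min\{1,D/56\}$, and let $p=P_s$.

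(a) The balanced columns are the $g_j$ with $j\in G_s$. The columns σ and τ are inactive. The column σ is ε-balanced exactly when D ≤ 100ε, and τ exactly when $200-p_1\le200\varepsilon$. No further column is ε-balanced.

(b) If x satisfies ε-CS with p, then $x_j=\xi^s_j$ for $j\in\{1,\dots,5\}\setminus G_s$, and

$$d=-\gamma e_s+\sum_{j\in G_s}x_jg_j+x_\sigma\sigma+x_\tau\tau. \tag{4}$$

(c) $q(p)-q^*=\gamma(200-p_s)$.

**Proof:** Direct substitution gives the values of $g_j^TP_s$:

| | $P_1$ | $P_2$ | $P_3$ | $P_4$ | $P_5$ |
|---|---|---|---|---|---|
| $g_1$ | −5h | 0 | 4h+η | 4h+η | −5η |
| $g_2$ | 185h−180η | −180(4h+η) | 0 | 12h+8η | 12h+8η |
| $g_3$ | 65h−60η | 65h−60η | −61(3h+2η) | 0 | 4h+6η |
| $g_4$ | 0 | 10h | −2h−3η | −2h−3η | 0 |
| $g_5$ | 0 | 5h | 5h | −h−4η | −h−4η |

The signs under $P_s$ are those of $\xi^s$. Each nonzero entry exceeds 4h in magnitude, and 4h > ε because ε ≤ 57h/56. Moreover,

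$$\sum_j|g_j^Tp|<1000h. \tag{5}$$

Let $\bar p$ be the mean of $p_1,\dots,p_5$. Then

$$b^Tp/\gamma=\bar p-(p_6-\bar p)/40.$$

Since $\bar p-z\in[2h,6h]$ and $p_6-z\in[55h,61h]$, the term $(p_6-\bar p)/40$ lies in [1.225h, 1.475h].

Sort $p_1,\dots,p_5$ increasingly. The successive gaps $\Delta_1,\dots,\Delta_4$ lie in [0.9h, h]. Hence

$$\bar p-p_s=(4\Delta_1+3\Delta_2+2\Delta_3+\Delta_4)/5\ge1.8h,$$

while for r ≠ s, r ≤ 5,

$$\bar p-p_r\le(-\Delta_1+3\Delta_2+2\Delta_3+\Delta_4)/5\le1.02h.$$

Thus $b^Tp-\gamma p_r$ is at least 2000h for r = s and at most −2000h for r ≠ s. By (1) and (5), $f_s$ is ε-active and the other $f_r$ are ε-inactive.

Since $b^Tp>\gamma p_s\ge0$ and ε ≤ 1, the column −b is ε-inactive. For σ and τ, the quantities $E_j^Tp-a_j$ are −D/100 and $(p_1-200)/200$, both negative. This proves (a), and (b) follows from (1).

For (c), take the vector satisfying exact complementary slackness with $x_j=0$ for $j\in G_s$. It has $d=-\gamma e_s$ and cost 1, so $q(p)=-\gamma p_s-1$. Now use (2). Q.E.D.

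## 4. Every Run Follows the Path

**Proposition 4.** Consider a coordinate-first run on (P) from $p^0$, with nonincreasing tolerances in [0,1].

(a) The current price is always a point of the round of an admissible triple (z, h, D), with D ≥ 56ε.

(b) For s ≤ 4, a dual step from $P_s$ leads to $P_{s+1}$.

(c) A dual step from $P_5$ leads to the first point of the round of $(z+5h,\eta,D')$. If D > 100ε, its direction is $e_5$ and $D'=D-h-4\eta$. If D ≤ 100ε, its direction is $e_5+e_6$ and $D'=D$.

(d) The deficits can all vanish only at a point $P_1$ with $200-p_1\le200\varepsilon$.

**Proof:** We argue by induction along the run. Besides (a), we maintain the following conditions at $P_s$:

$$x_\sigma=0,\qquad x_j\le0\ \text{ for } j\in G_s,\qquad d_1\le0\ \text{ if }s=2. \tag{6}$$

They hold at the start. We use three facts that are visible in the data.

- The columns of $G_1$ have supports {1,2,4} and {1,3,5}, so they share only row 1.
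- For every s, the columns of $G_s$ together with σ and τ have a forest as their graph.
- For $j\in G_s$, we have $0<g_{sj}\le4$ if s ≤ 4, and $g_{sj}=0$ if s = 5.

*Rectification preserves (6).* For s = 1, 2, 5, equation (4) gives $d_6=-x_\sigma/100$. For s = 3, 4, it gives $d_5=x_\sigma/100$. A zero deficit stays zero, so $x_\sigma$ stays zero.

Each $g_j$ has at least three nonzero entries, hence one in a row $i\notin\{1,s\}$. For $j\in G_s$, that row has $d_i=g_{ij}x_j$. Deficits do not cross zero, so the other two conditions persist.

*Lowering ε preserves (6).* By Proposition 3(a), the only possible change is that $x_\tau$ drops to zero. This lowers $d_1$.

*Proof of (d).* By (4) and (6), $d_s\le-\gamma$ unless s = 1 and $x_\tau>0$. In that case τ is ε-balanced.

*The direction of a dual step.* Suppose that a dual step is made from $P_s$, with lever i and direction u. Some vector satisfying ε-CS has deficit $-\gamma e_s$, so $0>C^\varepsilon(p,u)\ge-\gamma u_s$. Therefore

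$$u_s>0. \tag{7}$$

If s = 1 and τ were ε-balanced, setting $x_\tau=200\gamma$ in that vector would give zero deficit, and no direction would pass the test. Hence

$$200-z>200\varepsilon\quad\text{and}\quad x_\tau=0\quad\text{at every dual step from }P_1. \tag{8}$$

Suppose first that s ≤ 4. We claim that i = s. Assume otherwise. By (7) and Proposition 2, rows i and s are connected in the graph of $E_B$.

Since $d_i\ne0$, equations (4) and (6) show that row i meets τ or some $g_j$ with $j\in G_s$. If it meets only τ, it is connected to no other row. So it meets such a $g_j$, and the unique path from i to s is i, $g_j$, s. Proposition 2 now gives

$$g_{ij}u_i+g_{sj}u_s=0. \tag{9}$$

We check that $g_{ij}d_i<0$, recalling that both factors are nonzero.

- If i ≠ 1, then $d_i=g_{ij}x_j$ with $x_j\le0$.
- If i = 1 and s = 2, then $g_{ij}=1$, and $d_1\le0$ by (6).
- If i = 1 and s = 3, then $g_{ij}=-181$ and $d_1=-181x_2+x_\tau/200\ge0$.

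There is no other case, because $g_3$ does not meet row 1. Since $u_id_i<0$, we obtain $g_{ij}u_i>0$. Both terms of (9) are then positive, a contradiction.

So the lever is s. By (4) and (8), $d_s<0$ and $C^\varepsilon(p,e_s)\le-\gamma+4<0$. Step 2 therefore forces $u=e_s$.

Now let s = 5. The only column of B that can meet row 5 or row 6 is σ. If σ ∉ B, then (7) and Proposition 2 give $u=e_5$, up to a positive factor. If σ ∈ B, then $C^\varepsilon(p,e_5)=3\gamma>0$. The support of u must then be {5,6}, with $\sigma^Tu=0$, so $u=e_5+e_6$ up to a positive factor.

*The triple in (c) satisfies (a).* Since $D=60\eta-3h$ and $\eta\le h\le\eta/0.9$,

$$51\eta\le56\eta-4h\le D'\le60\eta-3h\le57\eta.$$

If D > 100ε, then $p_6$ does not change, and

$$D'\ge D-5h>0.9D>90\varepsilon. \tag{10}$$

If D ≤ 100ε, then $D'=D\ge56\varepsilon$. The tolerance has not increased since the dual step from $P_1$ in this round, so (8) gives $200-z>200\varepsilon\ge2D$. The new value of $p_6$ is at most $z+9h+D<z+2D<200$.

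*The length of the step.* Let $p'$ be the point named in (b) or (c), and let $s'$ be its index in its round. It lies on the search ray. We have $u_{s'}=0$, $s\in G_{s'}$ and $g_s^Tu>0$. The only other column that can be balanced at $p'$ is $g_4$, when s = 5, and then $g_4^Tu=0$.

By (4) with ε = 0, the derivatives of q at $p'$ in the directions u and −u both equal $g_s^Tu>0$. So $p'$ is the unique minimizer on the ray.

*The step preserves (6).* Before the step $x_s=\xi^s_s=-1$, and Step 4 leaves this value alone. It also leaves $x_\sigma=0$, and for s = 5 it leaves $x_4\le0$. On arrival at $P_2$ we have $x_1=-1$ and, by (8), $x_\tau=0$. Thus $d_1=-1$ there. Q.E.D.

For a fixed tolerance, the next price thus depends only on the current price and on ε. The choices made by a run affect only the rectification steps in between.

## 5. Rates of Convergence

Let $p^k$ be the price after k dual steps, and let $\varepsilon_k$ be the tolerance used in the kth of them.

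**Proposition 5.** Every coordinate-first run on (P) from $p^0$ has the following properties.

(a) If the tolerances are nonincreasing and lie in [0,1], then

$$q(p^k)-q^*\ \ge\ \gamma\max\{\,140-2(\varepsilon_1+\dots+\varepsilon_k),\ \ 56\cdot0.9^{k/5}\,\}.$$

(b) If the tolerance is any fixed ε ≥ 0, then $q(p^k)-q^*\ge56\gamma/(k+1)$.

(c) If the tolerance is a fixed ε > 0, the run cannot stop in fewer than 70/ε − 100 dual steps. If ε = 0, it never stops, and its dual error is always at least 140γ.

**Proof:** Assume first that the tolerances are at most 1. By Propositions 3(c) and 4,

$$\frac{q(p)-q^*}{\gamma}=200-p_s\ \ge\ (200-p_6)+D, \tag{11}$$

and both terms on the right are positive.

Initially $p_6=60$ and D = 56, and these quantities can change only at every fifth dual step. By (10), $D\ge56\cdot0.9^{k/5}$ after k steps. The price $p_6$ moves only when D ≤ 100ε, and then by

$$h+4\eta\le5D/51<10\varepsilon.$$

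This is at most twice the sum of the five tolerances used in that round. Part (a) follows from (11).

For a fixed ε ≤ 1, we also have D ≥ 56ε, so

$$200-p_s\ge\max\{140-2\varepsilon k,\ 56\varepsilon\}.$$

The right side is at least 56/(k+1) if ε ≥ 1/(k+1), and at least 138 otherwise. This proves (b). By Proposition 4(d), stopping requires $140-2\varepsilon k\le200\varepsilon$. Together with (a), this proves (c).

Finally let ε > 1 be fixed. Then τ is ε-balanced at $p^0$, and the feasible point given in Section 3 satisfies ε-CS with $p^0$. No direction passes the descent test, so the error remains 200γ. Part (b) holds, and (c) is vacuous. Q.E.D.

By the remarks after Proposition 1, the best rate on (P) is of order 1/k for a fixed tolerance and geometric for decreasing tolerances. Obtaining L bits of the dual value takes $2^{\Theta(L)}$ dual steps in the first case and Θ(L) in the second. No schedule covered by (a) reaches an optimal price in finitely many steps.

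Some restriction on the directions is necessary. The vector **1** spans the common kernel of $g_1,g_3,g_4,g_5$ and σ, so it is elementary for the full matrix E. For ε < 1 it passes the descent test at $p^0$, and one line search along it reaches $q^*$. The dual of (P) can therefore be solved in a single step, which no coordinate-first run takes.

The error bounds concern the prices, and hence the duality gap that the method can certify. On any fixed program, a small enough fixed ε already yields an optimal primal vector [1]. The data of (P) also satisfy exact relations, and we do not claim that Proposition 5 survives their perturbation.

## 6. Programs with Two or Three Constraints

With two constraints, the order 1/ε cannot occur under the line search of [1], which returns the first minimizer.

**Proposition 6.** Fix a program with n = 2 and a starting price. If each line search returns the smallest minimizing stepsize, then a coordinate-first run with fixed tolerance ε ∈ (0, 1/2] makes O(log(1/ε)) dual steps.

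**Proof:** The positive constants $\theta_1,\dots,\theta_5$ below depend only on the program. Consider a dual step from p to $p'$, other than the first. Each of these points ends a line search at a breakpoint, so they lie on lines H and $H'$ of the form $\{\pi:E_j^T\pi=a_j\}$. We may take $H'$ transversal to the step, so that $H\ne H'$.

If the lines are parallel, then $\|p'-p\|\ge\theta_1$. If they meet at a point o, then

$$\|p'-p\|\ge\theta_2\|p-o\|\ge\theta_3|q(p)-q(o)|.$$

The slopes of q along the step are negative and come from a finite set, so $q(p)-q(p')\ge\theta_4\|p'-p\|$.

Let Q be the finite set of values q(o) at all such intersections, and put $\Delta=\min\{1,\operatorname{dist}(q(p),Q)\}$. With Proposition 1 we obtain

$$q(p)-q(p')\ge\theta_5\max\{\varepsilon,\Delta\}.$$

At most $(q(p^0)-q^*)/\theta_5$ steps have Δ = 1. Each other step has $r\le\max\{\varepsilon,\Delta\}<2r$ for one of the O(log(1/ε)) values r = ε, 2ε, 4ε, … below 1. For a given r, the value q(p) lies in one of |Q| intervals of length 4r, and the step lowers it by at least $\theta_5r$. So there are at most $|Q|(1+4/\theta_5)$ such steps. Q.E.D.

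With three constraints, badly chosen levers already give the order 1/ε, and do so robustly.

**Proposition 7.** Let

$$E=\begin{bmatrix}-2&2&-1\\4&-2&-1\\2&-4&-1\end{bmatrix},\qquad a=(1,1,-10),\qquad l=0,\qquad c=(1,1,1).$$

For all small ε > 0, some coordinate-first run from p = 0 makes Ω(1/ε) dual steps. The same holds for all (E, a, c) in a neighbourhood of these data.

**Proof:** Let $\alpha=a_1-E_1^Tp$ and $\beta=a_2-E_2^Tp$. As long as α, β ≥ 0 and $p_1+p_2+p_3<10-\varepsilon$, dual steps leave x = (0,0,1) and d = (−1,−1,−1).

In this region $e_1$ passes the descent test if β > ε, and its line search ends at β = 0. The directions $e_2$ and $e_3$ pass if α > ε, and their searches end at α = 0.

Lever 1 first takes (α, β) from (1,1) to (2,0). From (r,0), levers 2 and 1 lead through (0, r/2) to (r/2, 0), raising the sum of the prices by r/2. Levers 3 and 1 lead through (0, 2r) to (2r, 0), raising it by 3r/2.

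Use the first pair when r > 4ε and the second otherwise. Then r > 2ε throughout, and all the tests are passed. When r first falls to 4ε or below, the sum of the prices is at most 5/2. From then on r ≤ 8ε, and each pair raises the sum by at most 6ε. So Ω(1/ε) steps are made before the sum reaches 9.

A small perturbation of (E, a, c) keeps x = 0 feasible and preserves the strict signs of the slopes. It changes the ratios above only slightly, by amounts independent of ε. The same rule therefore applies. Q.E.D.

We have not determined the least number of constraints for which every coordinate-first run can be forced to make Ω(1/ε) steps. For line searches that return the first minimizer, it lies between three and six.

## Appendix A

We relate the ε-CS method of [1, Sections 3-5] to the runs of Section 2.

Suppose that each iteration starts from the tableau E. The lever row of this tableau gives the coordinate direction, and it is tested before any pivot is made.

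Columns outside B are painted red. An entry in a red column never violates row compatibility, so these columns never enter the basis. Deleting them from any tableau of the iteration leaves a Tucker tableau of $[-I\ \ E_B]$. The rows of such a tableau give elementary vectors of the subspace $\{(u,E_B^Tu)\}$ ([1, Proposition 1], [3, Chapter 10]).

Every direction tested is therefore B-elementary, and its sign is chosen so that $u_id_i<0$ for the lever i. The same is true if pivoting begins from another tableau of $[-I\ \ E_B]$ after the coordinate test.

A compatible column changes only ε-balanced variables and moves each affected deficit toward zero. The stepsize prevents any deficit from crossing zero. This is an instance of our Step 3.

Step 4 of [1] leaves the repair of x open. Its implementation in Steps 4a and 4b resets only variables with $E_j^Tu\ne0$ whose columns are balanced at some point before the end of the step. On the path of Proposition 4, such a column is neither σ nor τ, and it is not balanced at the end of the step. By Proposition 3(a), it is then not ε-balanced. So on (P) that implementation agrees with our Step 4.

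The code LPRELAX described in [1] replaces the line search by a truncated step in multi-coordinate directions. Our results do not cover that variant.
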